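\documentclass[11pt,leqno]{amsart}
\usepackage{amsthm,amsfonts,amssymb,amsmath,fullpage}
\numberwithin{equation}{section}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Collusion-proof house rules for continuous guts poker}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask which house rules make $n$-player continuous Guts poker collusion-proof. This means that, in a single round, one player can force a nonnegative expected return against a synchronous coalition of all the others, who share randomness but do not see one another's hands. The standard game fails this test for every $n\geq 3$. We show that adding a dummy hand, or kitty, to every showdown repairs it for all $n$. For the Weenie rule, in which the best hand is fined $w$ pots when everyone drops, we find for each $n\geq3$ the exact interval of collusion-proof fines. The customary fine $w=1$, previously reported to be collusion-proof, is so if and only if $n\leq 5$. Exactly one fine works for all $n$, namely $w=2(e-1)$. For fines below the interval, including the standard game, we determine the one-round synchronous value and show that the coalition attains it by mixing two pure strategies.
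\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{s:intro}
In this paper, we ask whether the rules of Guts poker can be adjusted so that coalitions gain nothing. In a symmetric zero-sum game for $n$ players, a symmetric Nash equilibrium returns $V_N=0$ to everyone, but a player who adopts it may still lose if the others act together. Buck, Babyak, Dichter, Jiang, and Zumbrun \cite{BBDJZ} measure this by the lowest return to which players 2-$n$ can hold player 1. This is the {\it asynchronous value} $V_A$ if they must randomize independently, and the {\it synchronous value} $V_S$ if they may randomize jointly. One has
\be\label{Vs}
V_S\leq V_A\leq V_N=0,
\ee
and $V_S$ is also the most that player 1 can force.

We call a game {\it collusion-proof} if $V_S=0$, so that all three values agree. This is the ``completely determinate'' case of \cite{BBDJZ}. Each player then has a strategy that cannot lose on average, and no coalition of any size has a positive total return against outsiders who use it.

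In {\it continuous Guts} \cite{CCZ}, each player antes one unit and is dealt a private hand, the hands being independent and uniform on $[0,1]$. The players simultaneously hold or drop. The highest held hand takes the pot, and every other holder matches it, that is, pays its amount into the pot for the next round. If nobody holds, the pot is carried over. Members of a coalition never see one another's hands. We consider two house rules used in home games.

\smallskip
{\it The kitty rule.} A further independent uniform hand, the kitty, takes part in every showdown. If it beats all held hands, then the pot is carried over and every holder matches it.

\smallskip
{\it The Weenie rule with fine $w\geq0$.} If everyone drops, the player with the highest hand adds $w$ times the pot to the pot. The customary fine is $w=1$, and $w=0$ is the standard game.

\subsection{Objectives}
Castronova, Chen, and Zumbrun \cite{CCZ} showed that $V_S<0$ in the standard game for every $n\geq3$. For $n=3$, the value and optimal strategies were found in \cite{BBDJZ}, where it is also shown that $V_A=0$. By contrast, Buck, Lee, Platnick, Wheeler, and Zumbrun \cite[Appendix B]{BLPWZ} found that with the customary Weenie rule the Nash strategy is optimal against arbitrary coalitions. They work out the cases $n=2,3$, and their abstract and introduction report the finding without a restriction on $n$.

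This suggests a design question that seems not to have been asked: {\it which house rules remove the advantage of a coalition, and does any one rule do so for every number of players?} We answer it for the rules above.

\subsection{Results}
Throughout, $n\geq3$. As in \cite{BBDJZ}, values refer to the one-shot game, in which each player is credited with an equal share of the pot left after one round.

First, {\it the kitty rule is collusion-proof for every $n$} (Theorem \ref{kittythm}). Its payoff is concave in the strategy of player 1 and jointly convex in those of the others. Such games are the subject of \cite[Prop.~5.6]{BBDJZ}, whose authors note that they lack an interesting example.

Second, and mainly, we determine all collusion-proof Weenie fines (Theorem \ref{mainthm}). For each $n$ they form an explicit closed interval, with the following approximate endpoints.
\[
\begin{array}{l|cccccc}
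n & 3&4&5&6&10&n\to\infty\\ \hline
\text{smallest fine} &0.45&0.74&0.95&1.11&1.53&3.44\\
\text{largest fine} &13.7&10.9&9.4&8.5&6.9&3.44
\end{array}
\]
Thus a fine can be too large as well as too small. {\it The customary rule is collusion-proof if and only if $n\leq5$}, so the finding of \cite{BLPWZ} does not extend to six or more players. Moreover, {\it exactly one fine is collusion-proof for every $n$, namely}
\[
w=2(e-1)=3.4365\ldots.
\]
The constant $2e$ is not special to fines. Under any rule that acts only when everyone drops, a strategy that cannot lose must drop with a probability $p$ for which $p^{n}\to1/(2e)$ as $n\to\infty$ (Proposition \ref{anyrule}).

Third, for all $n$ and all fines below the interval, including $w=0$, we solve the synchronous game (Theorem \ref{valuethm}). The coalition mixes just two pure strategies. In one, all members use a common threshold. In the other, one member always holds and the rest use a common threshold. These strategies were introduced in \cite{CCZ}. Their optimality for $w=0$ was observed numerically in the recursive game in \cite{BLPWZ}, and shown for $n=3$ in \cite[Prop.~5.14]{BBDJZ}.

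Our classification holds also for the recursive game as valued in \cite{BBDJZ}, where the last pot is shared. If the last pot is forfeited instead, the guarantee of the kitty rule survives in the limit of many rounds, but that of the fine $2(e-1)$ does not; see Section \ref{s:rec}.

When there is no fine, the coalition's problem has the same form as the choice of entry cutoffs in an auction with participation costs. For that problem, Celik and Yilankaya \cite{CY} study when the optimal cutoffs are symmetric and which asymmetries can occur. Lemma \ref{convexlem} and the first steps of Proposition \ref{brprop} are of a similar kind, though we do not use their results.

\subsection{Plan of the paper}
In Section \ref{s:payoff}, we compute the payoff functions. We treat the kitty rule in Section \ref{s:kitty} and the Weenie rule in Section \ref{s:weenie}. In Section \ref{s:small}, we solve the synchronous game for small fines and comment on recursive play. Section \ref{s:disc} contains open problems. In Appendix \ref{s:app}, we treat large fines for $n\leq5$.

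\section{Payoff functions}\label{s:payoff}
Set $k:=n-1$. Let $M$ be the number of holders. Let $H_1$, $W_1$, and $W$ be the indicators that player 1 holds, that player 1 takes the pot, and that some player takes the pot. Let $Z$ be the indicator that everyone drops, and $Z_1$ that everyone drops and player 1 has the highest hand. For the kitty rule, put $w=0$.

The pot, initially $n$, is multiplied by $1+M-2W+wZ$. We write $\beta$ for the expectation of this factor. The one-shot payoff to player 1 is the net cash received plus the change in a $1/n$ share of the pot, as in \cite[\S3.3]{CCZ}. Its expectation is
\be\label{book}
\alpha=n\,\E(2W_1-H_1-wZ_1)+\E(M-2W+wZ).
\ee

A general strategy assigns a probability of holding to each hand. The {\it threshold strategy} $p$ holds exactly the hands above $p$. The following observation is made in \cite[\S3]{CCZ} for the standard game.

\begin{lemma}\label{thresh}
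Under either rule, replace one player's strategy by the threshold strategy with the same probability of dropping. Then $\alpha$ does not decrease if this is player 1, and does not increase otherwise.
\end{lemma}

\begin{proof}
The replacement makes the hand stochastically larger given that it is held, and stochastically smaller given that it is dropped. We may thus couple the two plays so that all decisions agree, while the player's hand can only rise if held and only fall if dropped. For a coalition member, $W_1$ can then only fall, and $W$ and $Z_1$ can only rise. For player 1, $W_1$ can only rise, $Z_1$ can only fall, and $W$ rises only if $W_1$ does. Now apply \eqref{book}.
\end{proof}

This applies for each outcome of the coalition's shared randomness, so we may restrict to thresholds. We write $p$ for that of player 1 and $y=(y_1,\dots,y_k)$ for those of the coalition. Set $\one:=(1,\dots,1)$ and
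\be\label{QGD}
Q:=\prod_j y_j,\qquad G(t):=\prod_j\max(t,y_j),\qquad D(t):=\prod_j\min(t,y_j).
\ee

\begin{proposition}\label{payprop}
The payoffs under the Weenie and kitty rules are, respectively,
\begin{align}
\alpha_w(p,y)&=kp-\sum_j y_j-2+(2+w)pQ+2n\int_p^1G\,dt-wn\int_0^pD\,dt,\label{alphaw}\\
\alpha_K(p,y)&=kp-\sum_j y_j-2+2\int_0^1\max(t,p)\,G\,dt+2n\int_p^1t\,G\,dt.\label{alphaK}
\end{align}
Both are $C^1$, concave in $p$, and zero at $y=p\one$.
\end{proposition}

\begin{proof}
The probability that no coalition member holds a hand above $t$ is $G(t)$. The probability that all members drop and have hands below $t$ is $D(t)$. Under the Weenie rule, therefore,
\[
\E Z=1-\E W=pQ,\qquad \E W_1=\int_p^1G\,dt,\qquad \E Z_1=\int_0^pD\,dt.
\]
Under the kitty rule, $\E W_1=\int_p^1tG\,dt$, and conditioning on the kitty gives $1-\E W=\int_0^1\max(t,p)G\,dt$. In both cases $\E(M-nH_1)=kp-\sum y_j$, and the formulae follow from \eqref{book}.

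Differentiation under the integrals gives continuous first partial derivatives. In particular,
\[
\partial_p\alpha_w=k+(2+w)Q-2nG(p)-wnD(p),\qquad
\partial_p\alpha_K=k+2\int_0^pG\,dt-2npG(p).
\]
These are nonincreasing in $p$, because $G$ and $D$ are nonnegative and nondecreasing. The last assertion holds because the games are symmetric and zero-sum.
\end{proof}

By the minimax theorem for continuous payoffs on compact sets \cite{G} and Jensen's inequality, we have as in \cite[Prop.~5.10]{BBDJZ}
\be\label{maximin}
V_S=\max_{p\in[0,1]}R(p),\qquad R(p):=\min_{y\in[0,1]^k}\alpha(p,y)\leq0.
\ee
Call $p$ {\it safe} if $R(p)=0$. The game is collusion-proof if and only if there is a safe threshold.

If $p$ is safe, then $y=p\one$ minimizes $\alpha(p,\cdot)$. At that point,
\be\label{diag}
\partial_{y_j}\alpha_w=(2+w)p^k-1,\qquad \partial_{y_j}\alpha_K=2p^n-1.
\ee
These are negative at $p=0$ and positive at $p=1$. Hence {\it the only threshold that can be safe} is
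\be\label{pstar}
p_*:=(2+w)^{-1/k}\quad\text{(Weenie)},\qquad\qquad p_K:=2^{-1/n}\quad\text{(kitty)}.
\ee

\section{Example 1: the kitty rule}\label{s:kitty}
The standard three-player payoff is convex in each $y_j$, but not jointly convex \cite[Lemma 5.2]{BBDJZ}. The kitty makes the payoff jointly convex, by the following lemma.

\begin{lemma}\label{convexlem}
If $\rho$ is nonnegative and nondecreasing on $[0,1]$, then $I(y):=\int_0^1\rho\, G\,dt$ is convex on $[0,1]^k$.
\end{lemma}

\begin{proof}
The derivatives $\partial_jI=\int_0^{y_j}\rho(t)\prod_{i\neq j}\max(t,y_i)\,dt$ are Lipschitz. It therefore suffices to show that the Hessian is nonnegative almost everywhere. Let the $y_j$ be distinct points of continuity of $\rho$ in $(0,1)$. Since $\rho G$ is nondecreasing,
\[
y_iy_j\,\partial_i\partial_jI=\int_0^{\min(y_i,y_j)}\rho G\,dt\quad(i\neq j),\qquad
y_j^2\,\partial_j^2I=y_j\rho(y_j)G(y_j)\geq\int_0^{y_j}\rho G\,dt.
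\]
Thus, for every $\xi\in\mathbb R^k$,
\[
\sum_{i,j}\xi_i\xi_j\,y_iy_j\,\partial_i\partial_jI\geq\int_0^1\rho(t)G(t)\Big(\sum_{j:\,y_j>t}\xi_j\Big)^2dt\geq0.\qedhere
\]
\end{proof}

\begin{theorem}\label{kittythm}
For every $n\geq3$, the one-shot payoff $\alpha_K$ is concave in $p$ and jointly convex in $y$, and $2^{-1/n}$ is the unique safe threshold. Hence $V_S=V_A=V_N=0$ under the kitty rule.
\end{theorem}

\begin{proof}
By \eqref{alphaK}, $\alpha_K=kp-\sum y_j-2+I(y)$, with $\rho(t)=2p$ for $t<p$ and $\rho(t)=2(n+1)t$ for $t\geq p$. Lemma \ref{convexlem} gives convexity in $y$. For $p=p_K$, the point $y=p\one$ is critical by \eqref{diag}. It is therefore a global minimum, with value $0$.
\end{proof}

\section{Example 2: the Weenie rule}\label{s:weenie}
Fix $w\geq0$ and $0<p\leq1$, and set
\[
\eta:=p^k,\qquad \kappa:=(2+w)\eta,\qquad \lambda:=nw\eta,\qquad \mu:=2n\eta.
\]
Then $\lambda+\mu=n\kappa$, and $\kappa=(p/p_*)^k$. We rescale by $z:=y/p$, and from now on form $Q$, $G$, $D$ from $z$ in place of $y$. Formula \eqref{alphaw} becomes $\alpha_w(p,pz)=p\,\Phi(z)$, where
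\be\label{Phi}
\Phi(z):=k-\sum_jz_j+\kappa(Q-1)+\mu\int_1^\infty(G-t^k)\,dt+\lambda\int_0^1(t^k-D)\,dt.
\ee
Both integrands are nonnegative, and the first vanishes for $t\geq\max z_j$. We minimize $\Phi$ over all of $[0,\infty)^k$, and check the constraint $z_j\leq1/p$ afterward. A minimizer exists, since the first integral grows at least like $(\max z_j)^{k+1}$.

\subsection{Best response of the coalition}

\begin{proposition}\label{brprop}
Suppose either {\rm(i)} $p=p_*$ and $w<2k$, or {\rm(ii)} $0<p\leq p_*$ and $w\leq n-2$. Then every minimizer of $\Phi$ on $[0,\infty)^k$ is, up to permutation, of the form $(s,\dots,s)$ or $(0,s,\dots,s)$ with $s\geq1$.
\end{proposition}

\begin{proof}
In case (i), $\kappa=1<\mu$. In case (ii), $\kappa\leq1$ and $\mu\geq2\kappa$. We have
\[
\partial_j\Phi=-1+\kappa\prod_{i\neq j}z_i+\mu\int_1^{\max(z_j,1)}\prod_{i\neq j}\max(t,z_i)\,dt-\lambda\int_{\min(z_j,1)}^1\prod_{i\neq j}\min(t,z_i)\,dt.
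\]
Fix a minimizer $z$. Multiplying by $z_j$, we see that every positive coordinate is a zero of the same function
\be\label{phi}
\varphi(x):=\kappa Q-x+\int_1^x\gamma(t)\,dt,\qquad
\gamma:=\begin{cases}\lambda D,&t<1,\\ \mu G,&t>1.\end{cases}
\ee
This function is convex on $[0,1]$ and on $[1,\infty)$, and $\varphi(1)=\kappa Q-1$. If $\kappa Q<1$, it thus has at most one zero in each of these intervals.

{\bf 1.} {\it (Case $Q=0$.)} If two coordinates vanished, then $\partial_j\Phi=-1$ for either of them, contradicting minimality. So exactly one vanishes. Since $D\equiv0$, we have $\varphi(x)=-x$ on $[0,1]$. The other coordinates therefore all equal the unique zero $s>1$.

{\bf 2.} {\it (Case $\kappa Q\geq1$.)} Here $\varphi(1)\geq0$, and $\varphi'\geq\mu Q-1>0$ on $(1,\infty)$. Thus all $z_j\leq1$, and $\kappa Q\geq1$ forces $z=\one$.

{\bf 3.} {\it (Case $0<\kappa Q<1$.)} If no coordinate is below $1$, all equal the unique zero $s>1$, and we are done. Suppose instead that some coordinate equals the zero $r\in(0,1)$. By convexity, $\varphi'(r)=\lambda D(r)-1<0$.

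If two coordinates equal $r$, replace them by $re^{\varepsilon}$ and $re^{-\varepsilon}$, with $\varepsilon>0$ small. This changes neither $Q$ nor the values of $G$ on $[1,\infty)$. It multiplies $D(re^v)$ by $e^{|v|-\varepsilon}$ for $|v|<\varepsilon$, and leaves $D$ unchanged elsewhere. Hence $\Phi$ changes by $r(\lambda D(r)-1)\varepsilon^2+o(\varepsilon^2)<0$, a contradiction. So $z=(r,s,\dots,s)$ with $0<r<1<s$, up to permutation.

{\bf 4.} {\it (This last point is a saddle.)} The function $\Psi(r,s):=\Phi(r,s,\dots,s)$ has
\[
\Psi_r=-1+\kappa s^{k-1}-\frac{\lambda(1-r^k)}k,\qquad
\Psi_s=(k-1)\Big(-1+s^{k-2}\Big(\kappa r+\frac{\mu(s^2-1)}2\Big)\Big).
\]
Put $\sigma:=\kappa s^{k-1}$ and $u:=1-r\sigma=1-\kappa Q>0$. The equations $\Psi_r=\Psi_s=0$ read
\be\label{foc}
\lambda=\frac{k(\sigma-1)}{1-r^k},\qquad \mu s^{k-1}=\frac2{s+1}\Big(1+\frac u{s-1}\Big),
\ee
and at this critical point
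\[
\Psi_{rr}=\lambda r^{k-1},\qquad \Psi_{rs}=\frac{(k-1)\sigma}s,\qquad \Psi_{ss}=(k-1)\Big(\frac{k-2}s+\mu s^{k-1}\Big).
\]
We show that $\Psi_{rr}\Psi_{ss}<\Psi_{rs}^2$. This is clear if $\lambda=0$, so assume $\lambda>0$, that is, $\sigma>1$.

Let $g(x):=x+ux/(x-1)$, so that $g(\sigma)=\sigma^2(1-r)/(\sigma-1)$. By the arithmetic-geometric mean inequality, $1-r^k\geq k(1-r)r^{(k-1)/2}$. Also $1\leq2s/(s+1)\leq\sqrt s$. Thus \eqref{foc} gives
\[
\Psi_{rr}\leq\frac{\sqrt r\,\sigma^2}{g(\sigma)},\qquad
s^2\Psi_{ss}\leq(k-1)\sqrt s\,\big((k-2)s+g(s)\big),
\]
whence
\be\label{ratio}
\frac{\Psi_{rr}\Psi_{ss}}{\Psi_{rs}^2}\leq\sqrt{rs}\cdot\frac{(k-2)s+g(s)}{(k-1)g(\sigma)}.
\ee
It remains to see that $rs<1$ and that the last fraction is at most $1$.

{\it Subcase $s\leq\sigma$.} Then $rs\leq r\sigma<1$. Since $\sigma\leq s^{k-1}$, we have $1-1/\sigma\leq(k-1)(1-1/s)$. Therefore
\[
(k-2)s+g(s)=(k-1)s+\frac{us}{s-1}\leq(k-1)\Big(\sigma+\frac{u\sigma}{\sigma-1}\Big)=(k-1)g(\sigma).
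\]

{\it Subcase $s>\sigma$.} Then $\kappa<1$, so (ii) holds and $\mu s^{k-1}\geq2\sigma$. By \eqref{foc}, $u/(s-1)\geq\sigma(s+1)-1\geq\sigma$. It follows that $r\leq1-u\leq2-s<1/s$, and that
\[
g(s)-g(\sigma)=(s-\sigma)\Big(1-\frac u{(s-1)(\sigma-1)}\Big)\leq0.
\]
Hence $(k-2)s+g(s)\leq(k-1)g(s)\leq(k-1)g(\sigma)$.

In both subcases the right side of \eqref{ratio} is less than $1$, contradicting minimality.
\end{proof}

\subsection{The two candidates}
On the two families of Proposition \ref{brprop}, formula \eqref{Phi} gives, for $s\geq1$,
\begin{align}
\Phi_a(s)&:=\Phi(s,\dots,s)=k(s-1)(2\eta s^k-1)+w\eta(s^k-1),\label{Phia}\\
\Phi_b(s)&:=\Phi(0,s,\dots,s)=k-(k-1)s+\eta s^{k-1}\big((k-1)s^2-(k+1)\big).\label{Phib}
\end{align}
The fine does not appear in $\Phi_b$, since it is never collected when one member always holds.

Set $N:=n-2$ and $s=1+x/N$. Then $\Phi_b>0$ at $x=1$, while for $x\neq1$
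\be\label{factor}
\Phi_b=(1-x)\big(1-\eta f_n(x)\big),\qquad
f_n(x):=\Big(1+\frac xN\Big)^N\Big(2+\frac{x^2}{N(x-1)}\Big).
\ee
Accordingly, we define
\be\label{wpm}
w_-(n):=\max_{0\leq x<1}f_n(x)-2,\qquad w_+(n):=\min_{x>1}f_n(x)-2.
\ee
Both extrema are attained, since $f_n\to\pm\infty$ as $x\to1^\pm$ and $f_n\to\infty$ as $x\to\infty$. Also $w_-(n)>0$, since $f_n(0)=f_n'(0)=2$.

\begin{lemma}\label{candlem}
Let $0<p\leq p_*$. Then $\Phi_a$ and $\Phi_b$ have unique minimizers on $[1,\infty)$, both less than $1/p$. Thus the coalition can attain the payoffs
\[
\alpha_a(p):=p\min_{s\geq1}\Phi_a(s),\qquad \alpha_b(p):=p\min_{s\geq1}\Phi_b(s).
\]
Moreover, $\alpha_a(p)<0$ for $p<p_*$, $\alpha_a(p_*)=0$, and
\be\label{window}
\alpha_b(p)\geq0\quad\text{if and only if}\quad 2+w_-(n)\leq p^{-k}\leq2+w_+(n).
\ee
\end{lemma}

\begin{proof}
By \eqref{Phia}, $\Phi_a$ is strictly convex on $[1,\infty)$, with $\Phi_a(1)=0$, $\Phi_a'(1)=k(\kappa-1)$, and $\Phi_a'(1/p)\geq k$. This proves the assertions about $\Phi_a$. Next,
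\[
\Phi_b'(s)=(k-1)\big(n\eta s^{k-2}(s^2-1)-1\big)
\]
is strictly increasing, and equals $(k-1)(k-np^2)$ at $s=1/p$. This is positive, since $p^{-2k}\geq4>(1+1/k)^k$. Finally, \eqref{window} follows from \eqref{factor}.
\end{proof}

\begin{lemma}\label{wlem}
The numbers $w_\pm(n)$ have the following properties.
\begin{enumerate}
\item[(a)] For all $n\geq3$, $w_-(n)<2(e-1)<w_+(n)$. As $n\to\infty$,
\[
w_\pm(n)=2(e-1)\pm2e\sqrt{2/n}+O(1/n).
\]
\item[(b)] $w_-(n)$ is increasing in $n$, and $w_-(5)<1<w_-(6)$.
\item[(c)] $w_+(4)<11$, and $w_+(n)<10$ for $n\geq5$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $x=1-\delta\in[0,1)$, the inequalities $1+t\leq e^t$ and $x^2\geq1-2\delta$ give
\[
f_n(x)\leq2\exp\Big(1-\delta-\frac1{2N\delta}+\frac1N\Big)\leq2\exp\Big(1-\sqrt{2/N}+\frac1N\Big)<2e.
\]
For $x=1+\delta>1$, Bernoulli's inequality and $(1+1/N)^{N+1}>e$ give
\[
f_n(x)\geq2\Big(1+\frac1N\Big)^N\Big(1+\frac{N\delta}{N+1}\Big)\Big(1+\frac1{2N\delta}\Big)>2e\,\frac{1+\sqrt{2/(N+1)}}{1+1/N}\geq2e.
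\]
These bounds are matched by $f_n(1\pm(2N)^{-1/2})=2e(1\pm\sqrt{2/N})+O(1/N)$.

(b) Where $0<x<1$ and $f_n(x)>0$, both factors of $f_n$ are positive and increase with $N$. This gives monotonicity. Next, $f_6(3/5)=(1.15)^4(1.775)>3.1$.

For $n=5$, the function $\log f_5$ is concave on the subinterval of $[0,1)$ where $f_5>0$, because $x^2/(1-x)$ is convex. Its derivative is $6/7-6/11>0$ at $x=1/2$ and $-10/51$ at $x=3/5$. The maximum thus lies between these points, and the tangent line at $3/5$ gives
\[
\max_{[0,1)} f_5\leq f_5(3/5)\,e^{1/51}\leq2.9376\cdot\tfrac{51}{50}<3.
\]

(c) We have $f_n(4/3)=(1+\frac4{3N})^N(2+\frac{16}{3N})$. This equals $350/27<13$ for $N=2$, and is less than $11.4$ for $N=3,4$. For $N\geq5$ it is at most $\frac{46}{15}e^{4/3}<12$.
\end{proof}

\subsection{Conclusion}
We can now prove our main result.

\begin{theorem}\label{mainthm}
One-shot continuous Guts with Weenie fine $w\geq0$ has $V_S=V_A=V_N=0$ if and only if
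\[
w_-(n)\leq w\leq w_+(n)\quad(n\geq4),\qquad\qquad w_-(3)\leq w\leq7+3\sqrt5\quad(n=3).
\]
In that case the unique safe threshold is $(2+w)^{-1/(n-1)}$.
\end{theorem}

\begin{proof}
By \eqref{pstar}, we must decide whether $p_*$ is safe. If $w\notin[w_-(n),w_+(n)]$, then $\alpha_b(p_*)<0$ by Lemma \ref{candlem}, so it is not. If $w\in[w_-(n),w_+(n)]$ and $w<2k$, then Proposition \ref{brprop}(i) and Lemma \ref{candlem} give
\[
R(p_*)=\min\{\alpha_a(p_*),\alpha_b(p_*)\}=0.
\]
By Lemma \ref{wlem}(c), this settles all $n\geq6$. The remaining cases have $n\leq5$ and $w\geq2k$, and are treated in Appendix \ref{s:app}.
\end{proof}

\begin{corollary}\label{maincor}
For $n\geq3$, the customary Weenie rule $w=1$ is collusion-proof if and only if $n\leq5$. A fine $w$ is collusion-proof for every $n\geq3$ if and only if $w=2(e-1)$. Any other fine fails for all sufficiently large $n$.
\end{corollary}

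\begin{proof}
Combine Theorem \ref{mainthm} with Lemma \ref{wlem}(a),(b).
\end{proof}

\begin{remark}
The failure for $n=6$, $w=1$ is easy to check directly. Let player 1 use the Nash threshold $p=3^{-1/5}$. Let one opponent always hold, and the other four use the threshold $q=1.15p$. Then
\[
\alpha=5p-4q+4q^6-6p^2q^4\approx-0.011.
\]
\end{remark}

\begin{remark}
As $n\to\infty$ with $\eta$ and $x$ fixed, $\Phi_b\to(1-x)(1-2\eta e^x)$. Each factor changes sign once. The product is therefore nonnegative only if they change sign together, which means that $\eta=1/(2e)$. This explains why a single fine survives.
\end{remark}

Because $\Phi_b$ does not involve the fine, the same constant constrains a much larger class of rules.

\begin{proposition}\label{anyrule}
Change the payoffs of standard continuous Guts in any way on the event that everyone drops. Suppose that a strategy of player 1 has nonnegative one-shot return against every coalition strategy. Then its probability $p$ of dropping satisfies
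\[
2+w_-(n)\leq p^{-(n-1)}\leq2+w_+(n).
\]
In particular, $p^n=1/(2e)+O(n^{-1/2})$, uniformly over all such rules.
\end{proposition}

\begin{proof}
Against $y=(0,q,\dots,q)$, somebody holds almost surely, so the payoff is that of the standard game. By Lemma \ref{thresh}, the threshold $p$ also has nonnegative return against all such $y$. If $p=0$, this return is $(k-1)(q^n-q)<0$ for $0<q<1$. If $p^k>1/2$, it is $p(1-2p^k)<0$ for $q=p$. So $0<p^k\leq1/2$, and Lemma \ref{candlem} with $w=0$ gives the bounds. The last assertion follows from Lemma \ref{wlem}(a).
\end{proof}

\section{The synchronous coalition for small fines}\label{s:small}

\subsection{Structure of optimizers}
Below the collusion-proof interval, Proposition \ref{brprop} gives a complete solution. The construction of the mixture follows that of \cite[Prop.~5.14]{BBDJZ} for $n=3$, $w=0$.

\begin{theorem}\label{valuethm}
Let $n\geq3$ and $0\leq w<w_-(n)$, and set $p_-:=(2+w_-(n))^{-1/k}$. There is a unique $p^o\in(p_-,p_*)$ with $\alpha_a(p^o)=\alpha_b(p^o)$. It is the unique optimal threshold for player 1 in the one-shot game, and
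\[
V_S=\alpha_a(p^o)=\alpha_b(p^o)<0.
\]
The coalition forces $V_S$ by mixing the two pure strategies $y^a=(q_a,\dots,q_a)$ and $y^b=(0,q_b,\dots,q_b)$ that attain $\alpha_a(p^o)$ and $\alpha_b(p^o)$.
\end{theorem}

\begin{proof}
By Lemma \ref{wlem}, $w<1$ if $n\leq5$, and $w<4$ in any case. Hence $w\leq n-2$, and Proposition \ref{brprop}(ii) and Lemma \ref{candlem} give $R=\min\{\alpha_a,\alpha_b\}$ on $(0,p_*]$. The same lemma gives
\[
\alpha_a(p_-)<0\leq\alpha_b(p_-),\qquad \alpha_b(p_*)<0=\alpha_a(p_*).
\]
By continuity, the two functions agree at some $p^o\in(p_-,p_*)$. Their common value $v=R(p^o)$ is negative, and $q_a,q_b>p^o$.

The functions $\psi_a:=\alpha_w(\cdot,y^a)$ and $\psi_b:=\alpha_w(\cdot,y^b)$ are concave and $C^1$, and equal $v$ at $p^o$. Since $\psi_a(q_a)=0>v$, we have $\psi_a'(p^o)>0$. Since $\psi_b(p_-)\geq\alpha_b(p_-)>v$, we have $\psi_b'(p^o)<0$. Let the coalition play $y^a$ with probability
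\[
\theta:=\frac{|\psi_b'(p^o)|}{|\psi_a'(p^o)|+|\psi_b'(p^o)|},
\]
and $y^b$ otherwise. The concave function $\theta\psi_a+(1-\theta)\psi_b$ is stationary at $p^o$, and so is at most $v$ on $[0,1]$. Thus $V_S=v$.

Finally, $R\leq\min\{\psi_a,\psi_b\}<v$ away from $p^o$. So $p^o$ is the unique maximizer of $R$, which also shows that the crossing is unique.
\end{proof}

For a fixed fine below $2(e-1)$, the advantage of the coalition persists as the table grows.

\begin{corollary}\label{limcor}
Fix $0\leq w<2(e-1)$, and let $J:=[1/(2e),1/(2+w)]$. Then
\[
\lim_{n\to\infty}V_S=\max_{\eta\in J}\min\{A(\eta),B(\eta)\}<0,
\]
where
\[
A(\eta):=\min_{x\geq0}\big(x(2\eta e^x-1)+w\eta(e^x-1)\big),\qquad
B(\eta):=\min_{x\geq0}(1-x)(1-2\eta e^x).
\]
\end{corollary}

\begin{proof}
For large $n$, Theorem \ref{valuethm} applies and $(p^o)^k\in J$, by Lemma \ref{wlem}(a). With $s=1+x/N$, the functions $\Phi_a$ and $\Phi_b$ converge to those minimized in $A$ and $B$, uniformly for $\eta\in J$ and bounded $x$. Their minimizers have bounded $x$, because $s<1/p\leq(2e)^{1/k}$. As $p\to1$ uniformly on $J$, the formula follows. The limit is negative because $A(1/(2e))<0$, and $B(\eta)<0$ for $\eta>1/(2e)$.
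\end{proof}

Numerically, the limit is about $-0.062$ for the standard game and $-0.024$ for the customary Weenie rule.

\subsection{The recursive game}\label{s:rec}
In actual play, rounds are repeated with the new pot. Following \cite{BBDJZ}, let $T(V)$ be the synchronous value of $\alpha+V\beta$, and define the recursive value as $V_*:=\lim_{j\to\infty}T^j(0)$. This corresponds to sharing equally the pot left after $j$ rounds. Since $\beta\geq0$, the map $T$ is nondecreasing, and $T(0)=V_S\leq0$. Thus $V_*=0$ if and only if $V_S=0$. The classification in Theorems \ref{kittythm} and \ref{mainthm} therefore holds for $V_*$ as well.

In \cite{CCZ,BLPWZ}, the last pot is instead forfeited. Suppose that a strategy satisfies $\alpha\geq0$ and $\alpha\geq\beta-1+\varepsilon$ against all replies, for some $0<\varepsilon<1$. By \cite[Thm.~4.8]{CCZ}, it then forces a return of at least $-(1-\varepsilon)^j$ in $j$ rounds under this convention. The kitty strategy $p_K$ qualifies, since by \eqref{book} and $G\geq t^k$,
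\[
\alpha_K-(\beta-1)=n\,\E(2W_1-H_1)\geq n\int_{p_K}^1(2t^n-1)\,dt>0.
\]

The fine $2(e-1)$ behaves differently. When everyone uses $p_*$, we have $\beta=k(1-p_*)$. For this fine, $\beta$ increases with $k$ and exceeds $1$ already at $k=2$. The expected pot then grows geometrically, and forfeiting it after $j$ rounds leaves each player with $-\beta^j$.

\section{Discussion and open problems}\label{s:disc}
Two house rules thus make one-shot continuous Guts collusion-proof for every number of players, and they work for different reasons. The kitty makes the coalition's problem convex. A Weenie fine can always be evaded by having one member hold. Against that tactic, its only effect is to move the Nash threshold, and for large $n$ it must move the threshold into a narrow range. Since the required fine also makes the expected pot grow, the kitty is the more practical remedy.

\subsection{Open problems}
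We have not found the value $V_S$ for fines above the collusion-proof interval, where Proposition \ref{brprop} would need to be extended to thresholds $p>p_*$. Nor have we classified the fines that protect player 1 when the last pot is forfeited. Finally, it would be interesting to know whether Theorem \ref{kittythm} holds for the variant in which the kitty is turned over only when a single player holds.

\appendix
\section{Large fines for three to five players}\label{s:app}
We complete the proof of Theorem \ref{mainthm}. Throughout, $p=p_*$, so that $\kappa=1$, $\mu=2n/(2+w)$, and $\lambda=n-\mu$.

\subsection{Three players}
Here $\Phi$ is the sum of $(1-z_1)(1-z_2)$ and two nonnegative integrals. By symmetry, we need only consider $z=(1-h,1+\tau h)$ with $0<h\leq1$ and $\tau>0$. For such $z$, \eqref{Phi} gives
\[
6\Phi/h^2=3(\lambda-2\tau+\mu\tau^2)+h(\mu\tau^3-\lambda),
\]
which is affine in $h$. At $h=0$ it is nonnegative for all $\tau$ if and only if $\lambda\mu\geq1$, that is, $|w-7|\leq3\sqrt5$. At $h=1$ it is nonnegative for all $\tau$ if and only if $w_-(3)\leq w\leq w_+(3)$.

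Together these conditions are thus sufficient for $p_*$ to be safe. Each is also necessary: the first because its failure makes $\Phi$ negative arbitrarily near $\one$, and the second by Lemma \ref{candlem}. Finally, $w_-(3)\geq f_3(1/3)-2=4/9>7-3\sqrt5$, and
\[
f_3(1+\delta)-2=7+6\delta+\delta^2+2/\delta\geq7+4\sqrt3>7+3\sqrt5\qquad(\delta>0).
\]
So both conditions hold exactly when $w_-(3)\leq w\leq7+3\sqrt5$.

\subsection{Four and five players}
Let $k\in\{3,4\}$ and $2k\leq w\leq w_+(n)$. Then $\mu\leq1$ and $\lambda\geq k$. By Lemma \ref{wlem}(c), $\mu\geq8/13$ if $k=3$ and $\mu\geq5/6$ if $k=4$.

It suffices to show that the conclusion of Proposition \ref{brprop} still holds. When $\kappa=1$, its proof uses $\mu>1$ only in Step 2. We must therefore exclude a minimizer $z\neq\one$ with $Q\geq1$.

Such a point has $s:=\max z_j>1$. Write $Q=PL$, where $P:=\prod\max(z_j,1)$ and $L:=\prod\min(z_j,1)$. Since $G\geq P$ on $[1,\infty)$, the equation $\varphi(s)=0$ gives
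\[
0\leq Q-1=\int_1^s(1-\mu G)\,dt\leq(s-1)(1-\mu P).
\]
Thus $\mu P\leq1$. As $s\leq P$, we get $PL-1\leq(P-1)(1-\mu P)$, which rearranges to $\mu(P-1)\leq1-L$. It follows that $\mu\leq1/P\leq L<1$, and that
\be\label{upper}
Q-1\leq(1-L)(1/\mu-1/L).
\ee

Let $r:=\min z_j$. Then $L\leq r<1$ and $1-L\leq(k-1)(1-r)$. On $[r,1]$ we have $D(t)\geq Lt^{k-1}$. The mean of $t^{k-1}$ on this interval is at least $((1+r)/2)^{k-1}\geq L^{(k-1)/2}$. The equation $\varphi(r)=0$ therefore gives
\[
Q-1=\int_r^1(\lambda D-1)\,dt\geq(1-r)\big(kL^{(k+1)/2}-1\big).
\]
Comparing with \eqref{upper}, we obtain
\[
kL^{(k+1)/2}+\frac{k-1}L\leq1+\frac{k-1}\mu.
\]
For $k=3$, the left side is $3L^2+1/L+1/L\geq3^{4/3}>17/4$, while the right side is at most $17/4$. For $k=4$, the left side is at least $4(5/6)^3+3>5$, while the right side is at most $23/5$. Both are contradictions, and the proof of Theorem \ref{mainthm} is complete.

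\end{document}
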